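# Minimax-Optimal Gradient Temporal-Difference Learning in Singular Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized gradient temporal-difference learning (R-GTD) has a unique solution even when the feature interaction matrix (FIM) is singular. Its known error bound, however, is asymptotic in the regularization parameter, contains an uncontrolled term, and does not cover finitely many samples. We introduce balanced R-GTD, an iteration with the same solution and linear cost per sample. We prove an explicit finite-time bound on its error with respect to the true projected solution. The bound requires neither realizability nor a condition on the rank or smallest singular value of the FIM. For every FIM, we prove a matching lower bound over a class of problems in which rewards and predicted values share a common scale. The bounds agree up to a universal constant for every linear functional, and exactly for every quadratic loss in the large-sample limit. Finally, a fixed combination of five runs removes the regularization bias and attains mean-square error $O(1/n)$, even when the projected Bellman equation has no solution.

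## 1 Introduction

Temporal-difference learning with linear features can diverge on off-policy data. GTD2 (Sutton et al., 2009) avoids divergence by minimizing the mean-square projected Bellman error (MSPBE). Its saddle-point form has led to finite-time optimization guarantees (Liu et al., 2015), including fast rates that do not involve a strong-convexity constant (Raj et al., 2022). Whether a small MSPBE yields an accurate value function depends on the feature interaction matrix (FIM).

When the FIM is nonsingular, much is known. The approximation error was analyzed by Yu and Bertsekas (2010), and optimal approximation factors were found by Mou, Pananjady and Wainwright (2023) and Amortila et al. (2023). For realizable problems, Perdomo et al. (2022) and Amortila et al. (2026) give statistical guarantees for least-squares temporal-difference learning (LSTD). These error bounds involve the inverse of the FIM.

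Na and Lee (2026) proposed R-GTD for the singular case. Their main theorem compares the R-GTD solution with the true projected solution by passing through the GTD2 solution set. For a singular FIM, it leaves the distance between two points of that set unestimated. For a nonsingular FIM, its terms can diverge as the matrix approaches singularity. They leave finite-time guarantees open. Appendix G compares our results with these works in more detail.

In this paper, we determine how accurately the true projected solution can be estimated for a given FIM, and we show that a GTD method attains this accuracy. The contributions are as follows.

**(a)** We prove an explicit finite-time error bound for balanced R-GTD that holds for singular, nearly singular and nonsingular FIMs alike (Theorem 4). We also correct the description of the singular limit given by Na and Lee (Lemma 3 and Appendix H).

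**(b)** We prove that the bound is minimax optimal for every FIM (Theorem 5). Over the class defined in Section 4.3, the minimax mean-square error for a linear functional $\ell$ is, up to universal constants,
$$
\ell^\top\Big(\frac{B}{U^2}+\frac{M^\top B^{-1}M}{\varepsilon^2+\nu^2/n}\Big)^{-1}\ell .
$$
Here $M$ is the FIM, $B$ is the feature covariance, and $n$ is the sample size. The numbers $U$, $\varepsilon$ and $\nu$ bound the solution, the misspecification and the rewards.

**(c)** We remove the regularization bias at the parametric rate, without knowing the rank of the FIM (Theorem 6).

## 2 Preliminaries

### 2.1 Markov decision process

Consider a finite Markov decision process (MDP) with transition kernel $P$, reward $r(s,a,s')$ and discount factor $\gamma\in(0,1)$. The target policy $\pi$ has transition matrix $P^\pi$, expected reward $R^\pi$ and value function $V^\pi=(I-\gamma P^\pi)^{-1}R^\pi$. The behavior policy satisfies $\beta(a|s)>0$ whenever $\pi(a|s)>0$.

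Let $d$ be a state distribution with full support, and let $D=\operatorname{diag}(d)$. The feature matrix $\Phi$ has rows $\phi(s)^\top$ and full column rank $q$. We write $\Pi$ for the $D$-orthogonal projection onto its range. For $W\succeq0$, put $\|x\|_W^2=x^\top Wx$. For a real random variable $X$, put $\|X\|_{\rm rms}=(\mathbb EX^2)^{1/2}$.

As in Na and Lee (2026), the transitions are i.i.d., with $s_k\sim d$, $a_k\sim\beta(\cdot|s_k)$ and $s_k'\sim P(\cdot|s_k,a_k)$. Write $r_k$ for the reward, $\rho_k=\pi(a_k|s_k)/\beta(a_k|s_k)$, $\phi_k=\phi(s_k)$ and $\chi_k=\phi_k-\gamma\rho_k\phi(s_k')$. The random quantities
$$
B_k=\phi_k\phi_k^\top,\qquad M_k=-\phi_k\chi_k^\top,\qquad b_k=\rho_kr_k\phi_k
$$
have means
$$
B=\Phi^\top D\Phi,\qquad M=\Phi^\top D(\gamma P^\pi-I)\Phi,\qquad b=\Phi^\top DR^\pi .
$$
The matrix $M$ is the FIM. Fix positive constants $\mu,L,\nu$ such that
$$
B\succeq\mu I,\qquad \mathbb E[B_k^2],\ \mathbb E[M_kM_k^\top],\ \mathbb E[M_k^\top M_k]\preceq LB,\qquad \max_s\mathbb E[\rho_k^2r_k^2\mid s_k=s]\le\nu^2, \tag{1}
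$$
and set $\kappa=L/\mu$. Such constants always exist, and $\kappa\ge1$ because $\mathbb E[B_k^2]\succeq B^2$. For example, if $d$ is stationary for $\beta$ and $\rho_k\le\bar\rho$, one may take $L=(1+\bar\rho)^2\max_s\|\phi(s)\|_2^2$. Thus $\kappa$ does not deteriorate as $M$ approaches singularity.

### 2.2 Review of GTD2 and R-GTD

The MSPBE equals $\frac12\|M\theta+b\|_{B^{-1}}^2$. Its minimizers form an affine set $\Theta_{\rm GTD2}$ parallel to $\operatorname{Null}(M)$. For $c>0$, the R-GTD solution $\theta_c$ minimizes
$$
J_c(\theta)=\|\theta\|_B^2+c\|M\theta+b\|_{B^{-1}}^2 .
$$
With
$$
G=M^\top B^{-1}M,\qquad Q_c=(B+cG)^{-1},\qquad F_c=cQ_cM^\top B^{-1},
$$
this solution is $\theta_c=-F_cb$.

The *true projected solution* $\theta_*$ is defined by $\Phi\theta_*=\Pi V^\pi$. Our bounds depend on it through
$$
U_*=\|\theta_*\|_B=\|\Pi V^\pi\|_D,\qquad 
\varepsilon_*=\|M\theta_*+b\|_{B^{-1}}=\gamma\|\Pi P^\pi(V^\pi-\Pi V^\pi)\|_D .
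$$
The last equality follows by projecting the identity $R^\pi+(\gamma P^\pi-I)\Phi\theta_*=(I-\gamma P^\pi)(V^\pi-\Pi V^\pi)$. In particular, $\varepsilon_*=0$ for realizable problems, meaning those with $V^\pi=\Pi V^\pi$.

## 3 Balanced R-GTD

We first rewrite the R-GTD saddle-point problem so that both players have the same curvature. We then state the resulting algorithm and the properties used in its analysis.

The Lagrangian of Na and Lee is $\frac c2\|w\|_B^2+\frac12\|\theta\|_B^2+\lambda^\top(M\theta+b+Bw)$. Minimizing over $w$ and substituting $\lambda=\sqrt c\,u$ gives the following problem.

**Problem 1.** Solve
$$
\min_{\theta\in\mathbb R^q}\max_{u\in\mathbb R^q}\ \tfrac12\|\theta\|_B^2+\sqrt c\,u^\top(M\theta+b)-\tfrac12\|u\|_B^2 .
$$

Balancing primal and dual curvatures is a standard device (Chambolle and Pock, 2011). We combine it with iterate averaging (Polyak and Juditsky, 1992).

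**Algorithm 1 (balanced R-GTD).** Choose $c,\alpha>0$ and set $\theta^{0}=u^{0}=0$. For $k=0,\dots,n-1$, update
$$
\begin{aligned}
\theta^{k+1}&=\theta^k+\alpha\big(\sqrt c\,(\phi_k^\top u^k)\chi_k-(\phi_k^\top\theta^k)\phi_k\big),\\
u^{k+1}&=u^k+\alpha\big(\sqrt c\,(\rho_kr_k-\chi_k^\top\theta^k)-\phi_k^\top u^k\big)\phi_k .
\end{aligned}
$$
Return $\bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta^k$.

Each step costs $O(q)$ operations, and no projection is used. For $z^k=(\theta^k,u^k)$, the update is $z^{k+1}=z^k+\alpha(f_k-H_kz^k)$, where
$$
H_k=\begin{pmatrix}B_k&\sqrt c\,M_k^\top\\-\sqrt c\,M_k&B_k\end{pmatrix},\qquad f_k=\begin{pmatrix}0\\ \sqrt c\,b_k\end{pmatrix}.
$$
Put $H=\mathbb EH_k$, $f=\mathbb Ef_k$, $S=\operatorname{diag}(B,B)$ and $\Lambda=(1+\sqrt c)^2L$.

**Proposition 1.**

1. For all $g\in\mathbb R^{2q}$, we have $g^\top Hg=\|g\|_S^2$ and $\mathbb E\|H_k^\top g\|_2^2\le\Lambda\|g\|_S^2$.
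2. The unique solution of $Hz=f$ is $z_c=(\theta_c,\ \sqrt c\,B^{-1}(M\theta_c+b))$. It satisfies $\|z_c\|_S^2=J_c(\theta_c)$.
3. For $\ell\in\mathbb R^q$, the solution of $H^\top g=(\ell,0)$ is $g_\ell=(Q_c\ell,\ -\sqrt c\,B^{-1}MQ_c\ell)$. It satisfies $\|g_\ell\|_S=\|\ell\|_{Q_c}$.

The proof is in Appendix B. The first property will allow $c$ to grow linearly with $n$. The third will show that $Q_c$ governs the sampling error as well as the bias.

## 4 Convergence of balanced R-GTD

We begin with convergence to the saddle point and then bound the error with respect to $\theta_*$. The last two subsections treat optimality and the removal of the bias.

### 4.1 Finite-time convergence towards the saddle point

Let $\xi_k=f_k-H_kz_c$, and let $\iota_{c,k}\in\mathbb R^q$ be the first block of $H^{-1}\xi_k$. These vectors are i.i.d. with mean zero. Set
$$
m=J_c(\theta_c)^{1/2},\qquad \Gamma=\sqrt c\,\nu+m\sqrt{\Lambda/\mu}.
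$$

**Lemma 2.** Suppose that $2\alpha\Lambda\le1$, and put $T=\alpha\mu n$. Define $e_n$ by
$$
\bar\theta_n-\theta_c=\frac1n\sum_{k=0}^{n-1}\iota_{c,k}+e_n .
$$
Then, for every $\ell\in\mathbb R^q$, we have $\|\ell^\top\iota_{c,k}\|_{\rm rms}\le\Gamma\|\ell\|_{Q_c}$ and
$$
\|\ell^\top e_n\|_{\rm rms}\le\Big[\Big(\sqrt{2/T}+\sqrt{2\alpha\Lambda}\Big)\frac{\Gamma}{\sqrt n}+\frac{3m}{T}\Big]\|\ell\|_{Q_c}. \tag{2}
$$

The proof is in Appendix C.

### 4.2 Error bounds with respect to the true projected solution

Choose a $B$-orthonormal basis $v_1,\dots,v_q$ with $Gv_i=\sigma_i^2Bv_i$ and $\sigma_i\ge0$. The $\sigma_i$ are the singular values of $B^{-1/2}MB^{-1/2}$. Let $\sigma_+$ be the smallest positive one, with $\sigma_+=\infty$ if $M=0$. The next lemma applies standard facts about Tikhonov regularization to R-GTD.

**Lemma 3.** Let $\theta_\infty$ be the element of $\Theta_{\rm GTD2}$ with the smallest $B$-norm. Let $\theta_*^{\mathcal N}$ be the $B$-orthogonal projection of $\theta_*$ onto $\operatorname{Null}(M)$. For every $c>0$,
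$$
\|\theta_c-\theta_*\|_{B+cG}^2=U_*^2+c\varepsilon_*^2-J_c(\theta_c), \tag{3}
$$
$$
\|\theta_c-\theta_\infty\|_B\le\frac{\|\theta_\infty\|_B}{1+c\sigma_+^2},\qquad
\|\theta_c-\theta_*+\theta_*^{\mathcal N}\|_B\le\frac{U_*}{1+c\sigma_+^2}+\varepsilon_*\min\Big\{\frac1{\sigma_+},\frac{\sqrt c}2\Big\}. \tag{4}
$$

The proof is in Appendix B. Lemma 4.3 of Na and Lee (2026) identifies the limit of $\theta_c$ as the solution of smallest *Euclidean* norm. This is false in general, as Appendix H shows. Their main theorem is unaffected, because its singular case uses only the $O(1/c)$ distance to $\Theta_{\rm GTD2}$.

We can now state the main error bound.

**Theorem 4.** Let $M$ be arbitrary, and suppose that $\tau:=(1+\sqrt c)\sqrt{\kappa/n}\le1$. Run Algorithm 1 with $\alpha=\tau/(2\Lambda)$.

**(a)** For every $\ell\in\mathbb R^q$,
$$
\mathbb E\big(\ell^\top(\bar\theta_n-\theta_*)\big)^2\le(1+11\sqrt\tau)^2\Big(U_*^2+c\varepsilon_*^2+\frac{c\nu^2}n\Big)\,\ell^\top(B+cG)^{-1}\ell . \tag{5}
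$$

**(b)** For every $W\succeq0$,
$$
\|\theta_c-\theta_*\|_W^2\le(U_*^2+c\varepsilon_*^2)\,\lambda_{\max}(WQ_c), \tag{6}
$$
$$
\mathbb E\|\bar\theta_n-\theta_c\|_W^2\le\Big(4\nu\sqrt{c/n}+10\tau\sqrt{U_*^2+c\varepsilon_*^2}\Big)^2\operatorname{tr}(WQ_c). \tag{7}
$$

The proof is in Appendix D. Taking $\ell=\phi(s)$ bounds the error at the state $s$. Taking $W=\Phi^\top\Phi$ in (6) bounds $\|\Phi\theta_c-\Phi\theta_*\|_2$, the quantity in the main theorem of Na and Lee. Inequality (6) holds for all $c>0$, has no remainder, and stays bounded as $M$ becomes singular.

For $n\ge4\kappa$, the choice $c=n/(4\kappa)$ requires no knowledge of $M$, $U_*$, $\varepsilon_*$ or $\nu$. It gives
$$
\mathbb E\big(\ell^\top(\bar\theta_n-\theta_*)\big)^2\le144\Big(\varepsilon_*^2+\frac{\nu^2+4\kappa U_*^2}{n}\Big)\,\ell^\top\Big(G+\frac{4\kappa}nB\Big)^{-1}\ell . \tag{8}
$$
In a realizable problem, every functional that vanishes on $\operatorname{Null}(M)$ is therefore estimated with mean-square error $O(1/n)$.

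**Remark (trajectory data).** Suppose that the behavior chain $P^\beta$ is irreducible and aperiodic with stationary distribution $d$. Choose $t$ such that $(P^\beta)^t(s,s')\le(1+1/n)d(s')$ for all $s,s'$. A value of order $t_{\rm mix}\log(2n/\min_sd(s))$ suffices. Discard $t$ transitions before each update. The joint law of the $n$ retained transitions is then at most $(1+1/n)^n<3$ times the i.i.d. law. Hence (5), (7) and (8) hold along a single trajectory with an extra factor of 3.

### 4.3 Optimality of the error bounds

Fix $\gamma$, a matrix $B\succeq\mu I$, an arbitrary $M\in\mathbb R^{q\times q}$, and numbers $U>0$, $\varepsilon\ge0$, $L$ and $\nu$ with
$$
L>2\max\{1,\sigma_1^2,\dots,\sigma_q^2\}\operatorname{tr}B,\qquad \nu\ge3\sqrt\kappa\,U/\gamma . \tag{9}
$$
Under stationary sampling, three times the value of $L$ given after (1) meets the first condition. The second condition makes $\nu$ a common scale for rewards and predictions, since $|\phi^\top\theta|\le\sqrt\kappa\,U$ whenever $\|\phi\|_2^2\le L$ and $\|\theta\|_B\le U$.

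Let $\mathcal C$ be the class of all problems from Section 2.1 that have these $\gamma,B,M$, satisfy (1), and have $U_*\le U$ and $\varepsilon_*\le\varepsilon$. Define the minimax risk
$$
\mathfrak M_n(W)=\inf_{\hat\theta}\ \sup_{\mathcal C}\ \mathbb E\|\hat\theta-\theta_*\|_W^2 .
$$
The infimum is over all estimators that observe $n$ transitions. They may also know $\Phi,d,\pi,\beta$ and all parameters of the class, including $M$.

**Theorem 5.** Assume (9).

**(a)** Let $n\ge4\kappa$, and put
$$
\mathcal R_n(\ell)=\ell^\top\Big(\frac B{U^2}+\frac G{\varepsilon^2+\nu^2/n}\Big)^{-1}\ell .
$$
Then, for every $\ell\in\mathbb R^q$,
$$
\tfrac18\,\mathcal R_n(\ell)\le\mathfrak M_n(\ell\ell^\top)\le288\,\mathcal R_n(\ell).
$$
One run of Algorithm 1, with $c=U^2/(\varepsilon^2+\nu^2/n)$ and the step size of Theorem 4, attains the upper bound for all $\ell$.

**(b)** For every $W\succeq0$,
$$
\lim_{n\to\infty}\mathfrak M_n(W)=\inf_{c>0}\,(U^2+c\varepsilon^2)\,\lambda_{\max}(WQ_c).
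$$

When $\varepsilon=0$, both lower bounds already hold over the realizable problems in $\mathcal C$.

The proof is in Appendix E. By (b), once $c$ is tuned, no estimator improves (6) by any constant factor uniformly over $\mathcal C$.

Part (a) also describes the passage from the nonsingular to the singular regime. Within a factor of two,
$$
\mathcal R_n(\ell)\asymp\sum_{i=1}^q(\ell^\top v_i)^2\min\Big\{U^2,\ \frac{\varepsilon^2+\nu^2/n}{\sigma_i^2}\Big\}.
$$
Thus $v_i$ behaves statistically like a null direction when $\sigma_i^2U^2\lesssim\varepsilon^2+\nu^2/n$.

### 4.4 Removing the regularization bias

One may instead want to estimate the selected GTD2 solution $\theta_\infty$. Increasing $c$ reduces the $O(1/c)$ bias. However, if $M\theta+b=0$ has no solution, the leading noise term in Lemma 2 can have order $c/\sqrt n$. These two terms balance at $n^{-1/4}$. We cancel both by extrapolation, using the weights
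$$
(a_1,\dots,a_5)=\tfrac1{12}(-77,\ 428,\ -702,\ 488,\ -125).
$$

**Theorem 6.** Fix any problem from Section 2.1. For $j=1,\dots,5$, run Algorithm 1 on the same $n$ transitions, with $c=n^{2/15}/j$ and $\alpha=n^{-5/12}$. Call the outputs $\bar\theta_n^{(j)}$, and put $\tilde\theta_n=\sum_ja_j\bar\theta_n^{(j)}$. There are bounded, centered, i.i.d. vectors $\iota_k$, not depending on $n$, such that
$$
\mathbb E\Big\|\tilde\theta_n-\theta_\infty-\frac1n\sum_{k=0}^{n-1}\iota_k\Big\|_2^2=o(1/n).
$$
In particular, $\mathbb E\|\tilde\theta_n-\theta_\infty\|_2^2=O(1/n)$, and $\sqrt n(\tilde\theta_n-\theta_\infty)$ has a centered Gaussian limit. If $M$ is nonsingular, then $\iota_k=-M^{-1}(M_k\theta_\infty+b_k)$, so the limiting covariance is that of LSTD.

The proof is in Appendix F.

## 5 Conclusion and limitations

Balanced R-GTD admits explicit finite-time error bounds for every FIM. Over the class $\mathcal C$, they are optimal up to a universal constant for linear functionals, and exactly optimal for quadratic losses in the large-sample limit.

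The optimality statement has two restrictions. It requires (9), so it does not determine the risk when rewards are much smaller than the largest admissible prediction. Its hard instances also use a sampling distribution that is not stationary, and smaller classes may allow better estimators. The upper bounds have neither restriction.

The finite-time results concern Algorithm 1 rather than the original three-variable iteration. The step size uses $L$, $\mu$ and $n$, and the minimax choice of $c$ uses $U$, $\varepsilon$ and $\nu$. Theorem 6 is asymptotic for a fixed problem, and our bound on its remainder decays slowly. We have not evaluated the methods empirically.

## References

- P. Amortila, A. Huang, A. Krishnamurthy and N. Jiang (2026). A unifying view of coverage in linear off-policy evaluation. *ICLR*. arXiv:2601.19030.
- P. Amortila, N. Jiang and C. Szepesvári (2023). The optimal approximation factors in misspecified off-policy value function estimation. *ICML*. arXiv:2307.13332.
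- F. Bach (2021). On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*
- F. Bach and E. Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.
- C. Brezinski, M. Redivo-Zaglia, G. Rodriguez and S. Seatzu (1998). Extrapolation techniques for ill-conditioned linear systems. *Numer. Math.*
- A. Chambolle and T. Pock (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*.
- D. Donoho (1994). Statistical estimation and optimal recovery. *Ann. Statist.*
- Y. Duan and M. Wang (2020). Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla and A. Sidford (2017). A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). *FSTTCS*.
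- Z. Kobeissi and É. Berthier (2026). Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.
- B. Liu, J. Liu, M. Ghavamzadeh, S. Mahadevan and M. Petrik (2015). Finite-sample analysis of proximal gradient TD algorithms. *UAI*.
- A. Melkman and C. Micchelli (1979). Optimal estimation of linear operators in Hilbert spaces from inaccurate data. *SIAM J. Numer. Anal.*
- W. Mou, P. Ding, M. Wainwright and P. Bartlett (2023). Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.
- W. Mou, A. Pananjady and M. Wainwright (2023). Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Math. Oper. Res.*
- H. Na and D. Lee (2026). R-GTD: A geometric analysis of gradient temporal-difference learning in singular regimes. arXiv:2601.20599.
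- J. Perdomo, A. Krishnamurthy, P. Bartlett and S. Kakade (2022). A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.
- B. Ávila Pires and C. Szepesvári (2012). Statistical linear estimation with penalized estimators: An application to reinforcement learning. *ICML*.
- B. Polyak and A. Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*
- A. Raj, P. Joulani, A. György and C. Szepesvári (2022). Faster rates, adaptive algorithms, and finite-time bounds for linear composition optimization and gradient TD learning. *AISTATS*.
- R. Sutton, H. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári and E. Wiewiora (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*.
- M. Wang and D. Bertsekas (2014). Stabilization of stochastic iterative methods for singular and nearly singular linear systems. *Math. Oper. Res.*
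- R. Wang, D. Foster and S. Kakade (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.
- H. Yu and D. Bertsekas (2010). Error bounds for approximations from projected linear equations. *Math. Oper. Res.*
- Y. Yuan (1990). On a subproblem of trust region algorithms for constrained optimization. *Math. Programming*.

## Appendix A. Mathematical preliminaries

This appendix collects three classical tools. Only the first is used without proof.

**Lemma 7 (Yuan, 1990).** Let $A_0,A_1$ be real symmetric matrices with $\max\{h^\top A_0h,\ h^\top A_1h\}\ge0$ for all $h$. Then $(1-t)A_0+tA_1\succeq0$ for some $t\in[0,1]$.

For $W\succeq0$ and $\varepsilon\ge0$, define
$$
\omega_W(\varepsilon)=\max\{\|h\|_W:\ \|h\|_B\le U,\ \|h\|_G\le\varepsilon\}.
$$
The following duality goes back to Melkman and Micchelli (1979).

**Lemma 8.** $\omega_W(\varepsilon)^2=\inf_{c>0}(U^2+c\varepsilon^2)\lambda_{\max}(WQ_c)$.

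*Proof.* Write $\omega=\omega_W(\varepsilon)$. The inequality "$\le$" follows from $\|h\|_W^2\le\lambda_{\max}(WQ_c)\|h\|_{B+cG}^2$.

If $\varepsilon=0$, the reverse inequality follows by letting $c\to\infty$, since $Q_c\to\sum_{\sigma_i=0}v_iv_i^\top$.

If $\varepsilon>0$, put $C_t=(1-t)B/U^2+tG/\varepsilon^2$. By homogeneity, $h^\top Wh\le\omega^2\max\{h^\top C_0h,\ h^\top C_1h\}$ for all $h$. Lemma 7 gives $t\in[0,1]$ with $W\preceq\omega^2C_t$. For $\eta\in(0,1)$, the point $t'=(1-\eta)t+\eta/2$ lies in $(0,1)$, and $C_{t'}\succeq(1-\eta)C_t$. Choose $c>0$ with $t'=c\varepsilon^2/(U^2+c\varepsilon^2)$. Then $C_{t'}=(B+cG)/(U^2+c\varepsilon^2)$, so
$$
(U^2+c\varepsilon^2)\lambda_{\max}(WQ_c)\le\omega^2/(1-\eta).
$$
Let $\eta\to0$. ∎

**Lemma 9 (Le Cam's two-point bound).** Let $P_+,P_-$ be distributions on a finite set, and put $A=\sum_o\sqrt{P_+(o)P_-(o)}$. For every $h$ and every estimator based on $n$ i.i.d. observations,
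$$
\max_\pm\mathbb E_\pm\|\hat\theta\mp h\|_W^2\ge A^{2n}\|h\|_W^2 .
$$

*Proof.* Let $p_\pm$ be the product mass functions. Minimizing a quadratic at each outcome gives
$$
p_+\|\hat\theta-h\|_W^2+p_-\|\hat\theta+h\|_W^2\ge\frac{4p_+p_-}{p_++p_-}\|h\|_W^2 .
$$
The average of the two risks is therefore at least $\|h\|_W^2\sum2p_+p_-/(p_++p_-)$. By Cauchy–Schwarz, this sum is at least $(\sum\sqrt{p_+p_-})^2=A^{2n}$. ∎

## Appendix B. Proofs of Proposition 1 and Lemma 3

**Proposition 1.** The matrix $H-S$ is skew-symmetric. Hence $g^\top Hg=\|g\|_S^2$, and $H$ is invertible. For $g=(g_1,g_2)$,
$$
H_k^\top g=(B_kg_1,\ B_kg_2)+\sqrt c\,(-M_k^\top g_2,\ M_kg_1).
$$
By (1), each vector in parentheses has mean-square norm at most $L\|g\|_S^2$. Minkowski's inequality proves item 1.

The second block of $Hz=f$ reads $Bu=\sqrt c(M\theta+b)$. Substituting it into the first block gives $(B+cG)\theta=-cM^\top B^{-1}b$. This identifies $z_c$, and $\|z_c\|_S^2=J_c(\theta_c)$ follows from the definition of $J_c$.

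Similarly, $H^\top g=(\ell,0)$ gives $g_2=-\sqrt cB^{-1}Mg_1$ and $(B+cG)g_1=\ell$. Thus $\|g\|_S^2=g_1^\top(B+cG)g_1=\ell^\top Q_c\ell$. ∎

**Lemma 3.** The quadratic $J_c$ has Hessian $2(B+cG)$ and minimizer $\theta_c$. Also $J_c(\theta_*)=U_*^2+c\varepsilon_*^2$. These facts give (3).

For $\sigma_i>0$, put $\tilde v_i=B^{-1}Mv_i/\sigma_i$. These vectors are $B$-orthonormal, and
$$
Q_c=\sum_i\frac{v_iv_i^\top}{1+c\sigma_i^2},\qquad F_c=\sum_{\sigma_i>0}\frac{c\sigma_i}{1+c\sigma_i^2}\,v_i\tilde v_i^\top . \tag{10}
$$
Hence $\theta_c=-F_cb$ has a limit that is $B$-orthogonal to $\operatorname{Null}(M)$. Passing to the limit in $(B/c+G)\theta_c=-M^\top B^{-1}b$ shows that this limit belongs to $\Theta_{\rm GTD2}$. It is therefore $\theta_\infty$. By (10), $\theta_\infty-\theta_c=Q_cB\theta_\infty$, which proves the first bound in (4).

Since $Q_cB\theta_*^{\mathcal N}=\theta_*^{\mathcal N}$, we have
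$$
\theta_c-\theta_*+\theta_*^{\mathcal N}=-Q_cB(\theta_*-\theta_*^{\mathcal N})-F_c(M\theta_*+b).
$$
The second bound follows from (10), Bessel's inequality $\sum_i(\tilde v_i^\top x)^2\le\|x\|_{B^{-1}}^2$, and the estimate $c\sigma/(1+c\sigma^2)\le\min\{1/\sigma,\sqrt c/2\}$. ∎

## Appendix C. Proof of Lemma 2

We control the second-moment matrix of the iterates in the semidefinite order, as in analyses of least-squares stochastic gradient descent (Bach and Moulines, 2013; Jain et al., 2017).

**Step 1: the additive noise.** Proposition 1 gives $\|z_c\|_2\le m/\sqrt\mu$. Together with (1), it also gives, for every $g$,
$$
\|g^\top\xi_k\|_{\rm rms}\le\sqrt c\,\nu\|g\|_S+\|z_c\|_2\sqrt\Lambda\,\|g\|_S\le\Gamma\|g\|_S . \tag{11}
$$
Since $\ell^\top\iota_{c,k}=g_\ell^\top\xi_k$, the first claim follows.

**Step 2: the iterates.** Put $\Delta_k=z^k-z_c$ and $\zeta_k=(H-H_k)\Delta_k$. Then
$$
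\Delta_{k+1}=(I-\alpha H)\Delta_k+\alpha(\xi_k+\zeta_k). \tag{12}
$$
Both $\xi_k$ and $\zeta_k$ have mean zero given the earlier transitions. Note that $\alpha\mu\le1/2$. We prove by induction that
$$
\mathbb E[\Delta_k\Delta_k^\top]\preceq p_kI,\qquad p_k:=2\alpha\Gamma^2+(1-\alpha\mu)^k\,m^2/\mu . \tag{13}
$$
This holds for $\Delta_0=-z_c$. Suppose that it holds at step $k$. Since $H_k$ is independent of $\Delta_k$,
$$
\mathbb E(g^\top\zeta_k)^2\le p_k\,\mathbb E\|(H_k-H)^\top g\|_2^2\le p_k\big(\Lambda\|g\|_S^2-\|H^\top g\|_2^2\big). \tag{14}
$$
Using (11), (12) and (14), we obtain
$$
\begin{aligned}
\mathbb E(g^\top\Delta_{k+1})^2
&\le p_k\|g-\alpha H^\top g\|_2^2+2\alpha^2\Gamma^2\|g\|_S^2+2\alpha^2p_k\big(\Lambda\|g\|_S^2-\|H^\top g\|_2^2\big)\\
&\le p_k\|g\|_2^2-\alpha(p_k-2\alpha\Gamma^2)\|g\|_S^2\\
&\le p_{k+1}\|g\|_2^2 .
\end{aligned}
$$
The second line uses $g^\top Hg=\|g\|_S^2$ and $2\alpha\Lambda\le1$. The third uses $S\succeq\mu I$ and $p_k\ge2\alpha\Gamma^2$. This proves (13).

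**Step 3: averaging.** Sum (12) over $k<n$ and take the inner product with $g=g_\ell$. This gives
$$
\ell^\top e_n=\frac{g^\top(\Delta_0-\Delta_n)}{\alpha n}+\frac1n\sum_{k<n}g^\top\zeta_k .
$$
By (13), the root mean square of the first term is at most
$$
\frac{\|g\|_S}{\alpha n\sqrt\mu}\Big(\frac{2m}{\sqrt\mu}+\sqrt{2\alpha}\,\Gamma\Big)=\|g\|_S\Big(\frac{2m}T+\sqrt{\frac2T}\,\frac\Gamma{\sqrt n}\Big).
$$
The summands of the second term are martingale differences, and $\sum_{k<n}p_k\le2\alpha\Gamma^2n+m^2/(\alpha\mu^2)$. By (14), the root mean square of that term is at most
$$
\frac{\|g\|_S}n\Big(\Lambda\sum_{k<n}p_k\Big)^{1/2}\le\|g\|_S\Big(\sqrt{2\alpha\Lambda}\,\frac\Gamma{\sqrt n}+\sqrt{\alpha\Lambda}\,\frac mT\Big).
$$
Adding the two bounds and using $\alpha\Lambda\le1$ and $\|g\|_S=\|\ell\|_{Q_c}$ proves (2). ∎

## Appendix D. Proof of Theorem 4

Put $J_*=U_*^2+c\varepsilon_*^2$ and $x=\nu\sqrt{c/n}$. Identity (3) gives $m^2\le J_*$ and proves (6). In particular, $|\ell^\top(\theta_c-\theta_*)|\le\sqrt{J_*}\,\|\ell\|_{Q_c}$.

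Since $\tau^2=\Lambda/(\mu n)$, the chosen step size gives
$$
2\alpha\Lambda=\tau\le1,\qquad T=\frac1{2\tau},\qquad \frac{\Gamma}{\sqrt n}=x+\tau m .
$$
Normalize $\|\ell\|_{Q_c}=1$, and write $\bar\iota=\frac1n\sum_{k<n}\iota_{c,k}$. Lemma 2 yields
$$
\|\ell^\top\bar\iota\|_{\rm rms}\le x+\tau m,\qquad
\|\ell^\top e_n\|_{\rm rms}\le3\sqrt\tau(x+\tau m)+6\tau m\le3\sqrt\tau\,x+9\tau m .
$$
Since $\bar\iota$ is centered,
$$
\begin{aligned}
\|\ell^\top(\bar\theta_n-\theta_*)\|_{\rm rms}
&\le\sqrt{J_*+(x+\tau m)^2}+3\sqrt\tau\,x+9\tau m\\
&\le\sqrt{J_*+x^2}+\sqrt\tau\,(3x+10m)\\
&\le\big(1+\sqrt{109\,\tau}\big)\sqrt{J_*+x^2}.
\end{aligned}
$$
This proves (5).

The same estimates give $\|\ell^\top(\bar\theta_n-\theta_c)\|_{\rm rms}\le(4x+10\tau\sqrt{J_*})\|\ell\|_{Q_c}$ for all $\ell$. Squaring and summing over the columns $\ell$ of $W^{1/2}$ proves (7). ∎

## Appendix E. Proof of Theorem 5

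Both lower bounds follow from the next proposition. Its construction makes the successor states rare under $d$, an idea familiar from lower bounds for offline reinforcement learning (Wang, Foster and Kakade, 2021). Here the construction must also reproduce an arbitrary prescribed pair $(B,M)$.

**Proposition 10.** Assume (9). For all $W\succeq0$, $n\ge1$ and $0<\delta\le\nu$,
$$
\mathfrak M_n(W)\ge\Big(1-\frac{2n\delta^2}{\nu^2}\Big)\,\omega_W(\varepsilon+\delta)^2 .
$$

*Proof.* Fix $h$ with $\|h\|_B\le U$ and $\|h\|_G<\varepsilon+\delta$, and put $t=\delta/(\varepsilon+\delta)$. We construct two problems in $\mathcal C$, with $\theta_*=h$ and $\theta_*=-h$. Each has a single action, so $\rho_k=1$.

**Step 1: an isotropic design.** Let $\bar\sigma=\max\{1,\sigma_1,\dots,\sigma_q\}$ and $K=B^{-1/2}MM^\top B^{-1/2}$. Then $\operatorname{tr}K=\operatorname{tr}G\le\bar\sigma^2\operatorname{tr}B$.

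Let $\Psi$ consist of the $2^q$ vectors whose coordinates are $\pm1$ in an orthonormal eigenbasis of $B+K/\bar\sigma^2$. For uniform $\psi\in\Psi$, we have $\mathbb E_\psi[\psi\psi^\top]=I$. Every $\psi\in\Psi$ satisfies
$$
\psi^\top B\psi+\psi^\top K\psi/\bar\sigma^2=\operatorname{tr}(B+K/\bar\sigma^2)\le2\operatorname{tr}B . \tag{15}
$$

**Step 2: states and features.** Put $N=(M+B)/\gamma$. For small $\eta>0$, the equation
$$
X+\frac{\eta}{1-2\eta}N^\top X^{-1}N=B
$$
has a symmetric solution $X\succ0$ with $X\to B$ as $\eta\to0$. This follows from the implicit function theorem, since the derivative in $X$ at $(X,\eta)=(B,0)$ is the identity. Define
$$
x_\psi=\frac{X^{1/2}\psi}{\sqrt{1-2\eta}},\qquad y_\psi=\frac{N^\top X^{-1/2}\psi}{\sqrt{1-2\eta}},\qquad \chi_\psi=x_\psi-\gamma y_\psi .
$$
There are three groups of states, and $d$ is uniform within each group.

| States | Total mass | Feature |
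|---|---|---|
| $\psi\in\Psi$ | $1-2\eta$ | $x_\psi$ |
| $(\psi,i,j)\in\Psi\times\{\pm1\}^2$ | $\eta$ | $y_\psi$ |
| $\bot$ | $\eta$ | $0$ |

As $\eta\to0$, we have $x_\psi\to B^{1/2}\psi$ and $\chi_\psi\to-M^\top B^{-1/2}\psi$. Hence $\mathbb E_\psi[\chi_\psi\chi_\psi^\top]\to G$. By (15), the limits of $\|x_\psi\|_2^2$ and $\|\chi_\psi\|_2^2$ are at most $2\operatorname{tr}B$ and $2\bar\sigma^2\operatorname{tr}B$, respectively. Both numbers are less than $L$. For small $\eta$, condition (9) therefore gives
$$
|x_\psi^\top h|,\ |\chi_\psi^\top h|\le\sqrt\kappa\,U\le\gamma\nu/3 . \tag{16}
$$

**Step 3: transitions and rewards.** Put $p_\psi=t\chi_\psi^\top h/\nu$, so that $|p_\psi|\le1$.

- From $\psi$, move to $(\psi,i,1)$ with probability $(1+ip_\psi)/2$ and receive the reward $i\nu$.
- From $(\psi,i,j)$, move to $\bot$ and receive $y_\psi^\top h+j(1-t)\chi_\psi^\top h/\gamma$.
- The state $\bot$ is absorbing and has reward zero.

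**Step 4: membership in $\mathcal C$.** The equation for $X$ gives $\Phi^\top D\Phi=B$. Also
$$
\Phi^\top DP^\pi\Phi=(1-2\eta)\,\mathbb E_\psi[x_\psi y_\psi^\top]=N,
$$
so the FIM is exactly $\gamma N-B=M$.

By (16) and $y_\psi=(x_\psi-\chi_\psi)/\gamma$, all rewards have magnitude at most $\nu$. As $\eta\to0$, the matrices $\mathbb E[B_k^2]$, $\mathbb E[M_kM_k^\top]$ and $\mathbb E[M_k^\top M_k]$ converge to limits bounded, respectively, by
$$
2(\operatorname{tr}B)B,\qquad 2\bar\sigma^2(\operatorname{tr}B)B,\qquad 2(\operatorname{tr}B)G .
$$
Each of these is $\prec LB$, because $G\preceq\bar\sigma^2B$. Thus (1) holds for small $\eta$.

The value of a state in the first group is
$$
V^\pi(\psi)=t\chi_\psi^\top h+\gamma y_\psi^\top h+(1-t)\chi_\psi^\top h=x_\psi^\top h .
$$
Hence $e:=V^\pi-\Phi h$ vanishes outside the second group, where it equals $j(1-t)\chi_\psi^\top h/\gamma$. Summing over $j$ shows that $\Phi^\top De=0$, so $\theta_*=h$. Moreover,
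$$
\varepsilon_*\le\gamma\|P^\pi e\|_D\le(1-t)\big(\mathbb E_\psi(\chi_\psi^\top h)^2\big)^{1/2}\longrightarrow(1-t)\|h\|_G .
$$
If $\varepsilon>0$, this limit is less than $\varepsilon$. If $\varepsilon=0$, then $t=1$ and $e=0$, so the problem is realizable. In both cases it belongs to $\mathcal C$ for small $\eta$.

**Step 5: the two-point bound.** Replacing $h$ by $-h$ gives a second member of $\mathcal C$ with the same states, features and sampling distribution. Counting only transitions that start in the first group, the quantity $A$ of Lemma 9 satisfies
$$
A\ge(1-2\eta)\,\mathbb E_\psi\sqrt{1-p_\psi^2}\ge(1-2\eta)(1-\mathbb E_\psi p_\psi^2).
$$
The right side tends to $1-t^2\|h\|_G^2/\nu^2\ge1-\delta^2/\nu^2$. Apply Lemma 9, let $\eta\to0$, and use Bernoulli's inequality. This gives
$$
\mathfrak M_n(W)\ge(1-2n\delta^2/\nu^2)\|h\|_W^2 .
$$
Finally, take $h=\lambda h_0$, where $h_0$ attains $\omega_W(\varepsilon+\delta)$, and let $\lambda\uparrow1$. ∎

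**Proof of Theorem 5(a).** Write $\varepsilon_n^2=\varepsilon^2+\nu^2/n$. The maximum of $(\ell^\top h)^2$ over the ellipsoid $\|h\|_B^2/U^2+\|h\|_G^2/\varepsilon_n^2\le1$ equals $\mathcal R_n(\ell)$. Put $\delta=\nu/(2\sqrt n)$. For a maximizer $h$, we have $\|h/2\|_B\le U$ and $\|h/2\|_G\le\varepsilon+\delta$. Hence $\omega_{\ell\ell^\top}(\varepsilon+\delta)^2\ge\mathcal R_n(\ell)/4$, and Proposition 10 gives the lower bound.

For $c=U^2/\varepsilon_n^2$, condition (9) gives $c\le n/(9\kappa)$. Thus $\tau\le\frac12+\frac13<1$. Throughout $\mathcal C$, the right side of (5) is at most $144\cdot2U^2\,\ell^\top Q_c\ell=288\,\mathcal R_n(\ell)$. ∎

**Proof of Theorem 5(b).** Letting $\delta\to0$ in Proposition 10 gives $\mathfrak M_n(W)\ge\omega_W(\varepsilon)^2$ for every $n$. For fixed $c$, the right side of (7) tends to zero uniformly over $\mathcal C$. By (6),
$$
\limsup_{n\to\infty}\mathfrak M_n(W)\le(U^2+c\varepsilon^2)\lambda_{\max}(WQ_c).
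$$
Take the infimum over $c$ and apply Lemma 8. ∎

## Appendix F. Proof of Theorem 6

Direct substitution shows that
$$
\sum_ja_j=1,\qquad \sum_ja_j\,j^{\,p}=0\quad\text{for }p\in\{-1,1,2,3\}. \tag{17}
$$
Put $c=n^{2/15}$. All implied constants below depend only on the fixed problem.

**The bias.** By (10), $Q_c$ and $F_c$ are analytic functions of $1/c$ near zero. The same holds for $\theta_c=-F_cb$ and for $w_c:=-B^{-1}(M\theta_c+b)$. Therefore (17) gives
$$
\sum_ja_j\theta_{c/j}=\theta_\infty+O(c^{-4})=\theta_\infty+O(n^{-8/15}).
$$

**The leading noise.** Items 2 and 3 of Proposition 1 give
$$
\iota_{c,k}=-Q_c\big(B_k\theta_c-cM_k^\top w_c\big)-F_c\big(M_k\theta_c+b_k+B_kw_c\big). \tag{18}
$$
Hence $\iota_{c,k}=c\,\iota_k'+\iota_k+O(1/c)$ for fixed functions $\iota_k',\iota_k$ of the $k$-th transition. The expansion is uniform because there are finitely many transitions. Since $\mathbb E\iota_{c,k}=0$ for every $c$, both coefficients are centered.

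By (17), the vectors $\sum_ja_j\iota_{c/j,k}-\iota_k$ are i.i.d., centered and of size $O(1/c)$. Their average has root-mean-square norm $O(1/(c\sqrt n))$.

**The remainder.** In each of the five runs, $\Lambda=O(c)$, so $2\alpha\Lambda\le1$ for large $n$. Comparing the minimum of the objective with its value at zero gives $m^2\le c\|b\|_{B^{-1}}^2$. Hence $\Gamma=O(c)$. Also $T=\mu n^{7/12}$ and $Q_{c/j}\preceq B^{-1}$. Applying (2) to each coordinate gives
$$
\sqrt n\,\big(\mathbb E\|e_n\|_2^2\big)^{1/2}
=O\Big(\frac c{\sqrt T}+c^{3/2}\sqrt\alpha+\frac{\sqrt{cn}}T\Big)
=O\big(n^{-19/120}+n^{-1/120}+n^{-1/60}\big).
$$

All three errors are $o(n^{-1/2})$, which proves the expansion. The Gaussian limit follows from the central limit theorem.

If $M$ is nonsingular, then $Q_c=O(1/c)$, $w_c=O(1/c)$ and $F_c\to M^{-1}$. In that case (18) converges to $-M^{-1}(M_k\theta_\infty+b_k)$, which identifies $\iota_k$. ∎

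## Appendix G. Comparison with prior results

**1. R-GTD.** For singular $M$, Theorem 4.4 of Na and Lee (2026) bounds $\|\Phi\theta_c-\Phi\theta_*\|_2$ by two unestimated distances and an $O(1/c)$ term. For nonsingular $M$, it involves the GTD2 error and a coefficient containing $G^{-1}BG^{-1}$. Inequalities (4) and (6) give explicit bounds for every $c$. Theorem 5(b) shows that (6) is sharp, and (5) and (7) supply finite-time guarantees.

**2. Feature-dynamics coverage.** The closest statistical result is that of Amortila et al. (2026), who assume realizability and an invertible FIM. Their coverage parameter corresponds to $(1-\gamma)^2\ell^\top G^{-1}\ell$. Their population bound for LSTD has a burn-in and a lower-order term that may depend on the inverse of the smallest singular value of the FIM. They avoid this dependence through an empirical coverage parameter or a loss-minimization variant.

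The quadratic form in (8) is at most $\ell^\top G^{-1}\ell$, can be arbitrarily smaller, and is finite for every $M$. Our bound also allows misspecification and is achieved at $O(q)$ cost per sample. On the other hand, their bounds hold with high probability, and their scale $V_{\max}$ can be smaller than $\nu+\sqrt\kappa\,U_*$.

**3. Lower bounds.** Perdomo et al. (2022) show that a singular FIM prevents identification by linear estimators, and they raise the question of lower bounds on statistical rates. The optimal approximation factor of Amortila et al. (2023) for LSTD is infinite at singular FIMs. Mou, Pananjady and Wainwright (2023) work with invertible systems, and Duan and Wang (2020) assume Bellman completeness. Theorem 5 gives a finite minimax risk for each FIM and each direction, among all estimators.

Describing minimax risk through a modulus such as $\omega_W$ is classical (Melkman and Micchelli, 1979; Donoho, 1994). Mou, Ding, Wainwright and Bartlett (2023) obtain a related characterization for contextual bandits without overlap. What we add is the realization of the modulus by MDPs with any prescribed FIM, and its attainment by an incremental method that sees $M$ only through samples.

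**4. Algorithms for ill-conditioned systems.** Pires and Szepesvári (2012) bound the residual of penalized batch estimators. Wang and Bertsekas (2014) stabilize simulation-based iterations for singular systems. Kobeissi and Berthier (2026) obtain an on-policy TD(0) rate that is free of $\lambda_{\min}(B)$; the FIM is invertible in their setting. Our bounds do depend on $\lambda_{\min}(B)$, through $\kappa$.

Extrapolating in a Tikhonov parameter to reduce bias is known (Brezinski et al., 1998; Bach, 2021). In Theorem 6, the additional condition $p=-1$ in (17) cancels the growing noise term caused by an inconsistent singular system.

## Appendix H. Singular case toy example

We take the three-state example of Na and Lee and double its second feature. Thus $\gamma=0.9$, $d$ is uniform, every row of $P^\pi$ is $(\frac16,\frac16,\frac23)$, and $R^\pi=(1,5,5)^\top$. The features and the resulting matrices are
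$$
\Phi=\begin{pmatrix}1&0\\0&2\\1&2\end{pmatrix},\qquad
B=\frac13\begin{pmatrix}2&2\\2&8\end{pmatrix},\qquad
M=\frac16\begin{pmatrix}-1&2\\2&-4\end{pmatrix},\qquad
b=\begin{pmatrix}2\\20/3\end{pmatrix}.
$$
Put $v=(-2,1)^\top$ and $v_0=(2,1)^\top$. Then $Mv=-Bv$, $Mv_0=0$ and $b=B(v+\frac43v_0)$. Since $M$ is symmetric, $Gv=Bv$ and $M^\top B^{-1}b=-Bv$. Therefore
$$
\theta_c=\frac c{1+c}\,v\longrightarrow(-2,1)^\top .
$$
This limit satisfies $v^\top Bv_0=0$, as Lemma 3 predicts, while $v^\top v_0=-3$. The Euclidean formula in Lemma 4.3 of Na and Lee would give $(-\frac45,\frac85)^\top$ instead. In their original example, the two limits coincide by symmetry.

Here $b$ lies outside the range of $M$, so the projected Bellman equation has no solution. Theorem 6 nevertheless estimates $\theta_\infty$ with mean-square error $O(1/n)$.
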